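\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\LU}{\overleftarrow{U}}
\newcommand{\LX}{\overleftarrow{X}}

\begin{document}

\title{\textbf{A Sharp Information Threshold for\\ Transport in Reservoir Computing}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
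A driven system is a stochastic contraction when it shrinks distances between states by a factor $c<1$ on average over an input law $\theta$. This paper determines how much temporal dependence in the input such a system tolerates. Let $h$ be the relative entropy rate of a stationary ergodic input with respect to independent samples of $\theta$. When $\theta$ is the marginal of the input, $h$ is the mutual information between its present and its past. We work with measurable stochastic contractions on Polish spaces that satisfy a first moment condition. If $h<\log(1/c)$, each of them has exactly one stationary causal solution. For every ergodic input with $h>\log(1/c)$, there is a finite-dimensional one with at least two such solutions and another with none. When $h=\log(1/c)$, we characterize the inputs for which uniqueness holds throughout the class. We also bound the Wasserstein jump of the solution under weak perturbations of an input below the threshold. The bound is attained, and it vanishes when the entropy rates converge. The existence, uniqueness, and continuity statements of Manjunath and Ortega for the fixed points of Foias operators follow from the case $h=0$.
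\end{abstract}

\section{Introduction}

A reservoir computer processes a signal by letting it steer a dynamical system and then reading the resulting states \cite{Jaeger}. When the signal is random, the states are useful only if their statistics are determined by those of the signal and are not too sensitive to errors in them. The usual model is a {\bf driven system}
\begin{equation}\label{eq:system}
x_{t+1}=g(u_t,x_t),\qquad t\in\mathbb Z,
\end{equation}
where $g:U\times X\to X$, $U$ is the {\bf input space}, and $(X,d)$ is the {\bf state space}. Asking every map $g_v=g(v,\cdot)$ to contract is often too much. Manjunath and Ortega \cite{MO} proposed working instead with {\bf $(\theta,c)$-contractions}, that is, systems for which
\begin{equation}\label{eq:contraction}
\int_U d(g_v(x),g_v(y))\,d\theta(v)\le c\,d(x,y)\quad\text{for all }x,y\in X,
\end{equation}
where $\theta$ is a probability measure on $U$ and $0<c<1$.

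Their main results \cite[Theorems 4.15 and 4.16]{MO} state that the {\bf Foias operators} of $g$, in state and in sequence space, have unique fixed points that vary continuously with the input law. They assume that $X$ is compact, that $g$ is uniformly continuous in the input, and that \eqref{eq:contraction} holds for \emph{every} $\theta$, with a constant that may depend on $\theta$. The appeal of this approach is that it aims at general stationary inputs while testing $g$ only against one-dimensional marginals. It has two limitations. First, Dirac measures are among the allowed $\theta$, so every $g_v$ is in fact a strict contraction. Second, a Foias operator draws the input independently of the state. Its fixed point therefore need not describe \eqref{eq:system} when the input is dependent (see \cite{OR1} and Remark \ref{rem:foias}).

Two questions thus remain. {\bf (i)} If \eqref{eq:contraction} is known for a single measure $\theta$, for which dependent inputs does \eqref{eq:system} have a unique stationary regime? {\bf (ii)} How does that regime react to a perturbation of the input law?

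For independent inputs, contraction on average is a classical subject \cite{BE,WS,Stenflo}. For dependent inputs, the closest results that we know replace \eqref{eq:contraction} by other hypotheses. Elton \cite{Elton} assumes that the maps $g_v$ are Lipschitz and that the Lipschitz constants of their compositions decay exponentially. Figliaggi, Matias, and Pereira \cite{FMP} have recently relaxed his displacement condition. Debaly and Truquet \cite[Theorem 2]{DT} assume contraction \emph{conditionally on the past}, uniformly over almost all pasts. Ortega and Rossmannek \cite[Theorem 3.9]{OR1} use a conditional hypothesis of the same type to obtain existence, uniqueness, and Wasserstein continuity of causal solutions, and they develop a general theory of such solutions in \cite{OR2}. The conditional results also cover non-stationary inputs and higher moments, which we do not consider.

We keep \eqref{eq:contraction} as it is and answer both questions for stationary ergodic inputs. The answer is governed by the {\bf relative entropy rate} $h$ of the input with respect to independent samples of $\theta$. If $\theta$ is the marginal of the input, then $h$ is the mutual information $I(u_0;u_{-1},u_{-2},\ldots)$. Consider the measurable $(\theta,c)$-contractions on Polish spaces that satisfy the moment condition \eqref{eq:moment}, which is automatic when $X$ is bounded. A {\bf causal solution} is a stationary solution whose states do not anticipate the input. We prove the following.
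\begin{itemize}
\item If $h<\log(1/c)$, every such system has exactly one causal solution. It is a function of the past inputs and attracts at exponential rate at least $\log(1/c)-h$ (Theorem \ref{thm:threshold}{\bf (i)}).
\item For \emph{each} ergodic input with $h>\log(1/c)$, uniqueness fails for a Lipschitz system on a cube and existence fails for a state-affine system on an orthant (Theorem \ref{thm:threshold}{\bf (ii)}).
\item If $h=\log(1/c)$, uniqueness fails for some system exactly when the input has a rigidity property that we call resonance (Theorem \ref{thm:critical}).
\item Suppose that stationary inputs converge weakly to an ergodic input with $h<\log(1/c)$, and that their entropy rates have upper limit $\bar h$. Then their causal solutions lie asymptotically within Wasserstein distance
\[
\frac{\bar h-h}{\log(1/c)-h}
\]
of the solution for the limit input (Theorem \ref{thm:continuity}). This bound is attained (Example \ref{ex:jump}).
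\end{itemize}
The positive statements need no compactness, no continuity of $g$, and no mixing. As an illustration, take a Gaussian AR(1) input with correlation $r$ and marginal $\theta$. Then \eqref{eq:contraction} guarantees a unique causal solution if $c^2+r^2<1$, and it does not if $c^2+r^2>1$.

Several classical ideas enter the proofs. We use backward iteration as in \cite{Letac}, the monotone construction of Loynes \cite{Loynes}, and the Donsker--Varadhan variational formula \cite{DE}. The guiding picture comes from the theory of log-optimal betting \cite{Kelly,AC}. After division by $c^n$, the distance between two trajectories behaves like the capital of a gambler who is offered odds that are fair for $\theta$, and $h$ is the best growth rate available to that gambler.

Section \ref{sec:prelim} fixes the notation. Section \ref{sec:tools} develops two tools, a convergence principle and a matrix realization of the entropy rate. Section \ref{sec:main} proves the main theorems and derives from them the existence, uniqueness, and continuity statements of \cite{MO}. Section \ref{sec:conclusions} lists what is left open.

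\section{Preliminaries}\label{sec:prelim}

\noindent{\bf The setup.} The spaces $(U,d_U)$ and $(X,d)$ are complete and separable, $g$ is Borel measurable, and $P(Y)$ is the set of Borel probability measures on $Y$. Given $\theta\in P(U)$ and $0<c<1$, we put
\[
\gamma=\log(1/c).
\]
We denote by $\C(\theta,c)$ the class of systems, with arbitrary state space, that satisfy \eqref{eq:contraction} and
\begin{equation}\label{eq:moment}
M:=\int_U d(g_v(x_*),x_*)\,d\theta(v)<\infty\quad\text{for some }x_*\in X.
\end{equation}
For a word $\bv=(v_0,\ldots,v_{n-1})\in U^n$, let $g_\bv=g_{v_{n-1}}\circ\cdots\circ g_{v_0}$, and let $\bv|j$ be its prefix of length $j$. Iterating \eqref{eq:contraction}, and then using a telescoping sum, gives
\begin{equation}\label{eq:iterated}
\int d(g_\bv(x),g_\bv(y))\,d\theta^n(\bv)\le c^nd(x,y),\qquad
\int d(g_\bv(x_*),x_*)\,d\theta^n(\bv)\le\frac{M}{1-c}.
\end{equation}

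\medskip
\noindent{\bf Stationary inputs and causal solutions.} Let $\overleftarrow Y$ be the space of sequences $(\ldots,y_{-2},y_{-1})$ in $Y$. We identify a stationary law on $\overleftarrow Y$ with its two-sided extension. An {\bf input} is a stationary process $(u_t)_{t\in\mathbb Z}$ in $U$, or its law $\Theta$. We write
\[
\bu_t=(\ldots,u_{t-2},u_{t-1}),\qquad \bu_t^+=(u_t,u_{t+1},\ldots),\qquad u_{[n]}=(u_0,\ldots,u_{n-1}).
\]
Juxtaposition denotes concatenation, so that $\bu_{t+1}=\bu_tu_t$. For $m\le n$ we set $\phi(n,m,x)=g_{u_{n-1}}\circ\cdots\circ g_{u_m}(x)$. Let $q(\bu,\cdot)$ and $Q(\bu,\cdot)$ be the conditional laws of $u_0$ and of $\bu_0^+$ given $\bu_0=\bu$.

\begin{definition}
A filtration $(\F_t)_{t\in\mathbb Z}$ is {\bf admissible} if, for all $t$, $\bu_t$ is $\F_t$-measurable and the conditional law of $u_t$ given $\F_t$ is $q(\bu_t,\cdot)$. A {\bf causal solution} for $\Theta$ is a stationary process $(u_t,x_t)_{t\in\mathbb Z}$ with input law $\Theta$ that satisfies \eqref{eq:system} almost surely and for which $\F_t=\sigma(u_{s-1},x_s:s\le t)$ is admissible. Solutions with the same law are identified.
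\end{definition}

For an admissible filtration, successive conditioning shows that $\bu^+_t$ has conditional law $Q(\bu_t,\cdot)$ given $\F_t$. Causality therefore means that $(x_s)_{s\le t}$ and $\bu_t^+$ are conditionally independent given $\bu_t$, in the spirit of \cite{OR1,OR2}. Equivalently,
\begin{equation}\label{eq:causal}
\text{the conditional law of $(x_s)_{s\le t}$ given the whole input depends only on $\bu_t$.}
\end{equation}
In particular, every solution of the form $x_t=\Phi(\bu_t)$, with $\Phi$ measurable, is causal.

\medskip
\noindent{\bf Wasserstein distances and Foias operators.} As in \cite{MO}, we fix weights $1=w_1>w_2>\cdots$ that tend to zero and equip $\overleftarrow Y$ with the metric $\sup_i w_i\min\{1,d_Y(y_{-i},y'_{-i})\}$. On $U\times X$ we use the maximum of $d_U$ and $d$. The {\bf Wasserstein distance} $W$ between two laws on $\overleftarrow Y$ is the infimum of the expected distance over their couplings. It metrizes weak convergence \cite[Theorem 6.9]{Villani}, which here amounts to weak convergence of the finite-dimensional marginals. Causal solutions are compared as laws on $\overleftarrow{U\times X}$.

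The {\bf Foias operator} of $g$ is $P_g(\theta,\mu)=g_*(\theta\otimes\mu)$. Its sequence space version $P_{\mathbf G}$ is the Foias operator of the system $\mathbf G:\LU\times\LX\to\LX$ that applies $g$ in each coordinate.

\medskip
\noindent{\bf Relative entropy.} Let $H(\mu|\nu)=\int\log(d\mu/d\nu)\,d\mu$ if $\mu\ll\nu$, and $H(\mu|\nu)=\infty$ otherwise. The Donsker--Varadhan formula \cite[Lemma 1.4.3]{DE} states that, for probability measures on a Polish space,
\begin{equation}\label{eq:DV}
H(\mu|\nu)=\sup\Big\{\int\psi\,d\mu-\log\int e^\psi\,d\nu\ \Big|\ \psi\text{ bounded and measurable}\Big\}.
\end{equation}
The {\bf relative entropy rate} of $\Theta$ with respect to $\theta$ is
\begin{equation}\label{eq:rate}
h(\Theta|\theta)=\E\,H(q(\bu_0,\cdot)\,|\,\theta)=H\big(\operatorname{law}(\bu_0,u_0)\,|\,\Theta\otimes\theta\big)\in[0,\infty].
\end{equation}
We do not require $\theta$ to be the marginal of $\Theta$.

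Suppose that $h=h(\Theta|\theta)<\infty$. After changing $q$ on a null set of pasts, we can write $q(\bu,dv)=f(\bu,v)\,\theta(dv)$ with $f$ jointly measurable. The variables $f_t=f(\bu_t,u_t)$ are almost surely positive, and $\log f_t$ is integrable with mean $h$. For any admissible filtration, the conditional law of $u_{[n]}$ given $\F_0$ has the $\theta^n$-density $\Lambda_n(\bu_0,\cdot)$, where
\[
\Lambda_n(\bu,\bv)=\prod_{j=0}^{n-1}f(\bu v_0\cdots v_{j-1},v_j).
\]
We put $L_n=\Lambda_n(\bu_0,u_{[n]})=f_0\cdots f_{n-1}$.

\begin{lemma}\label{lem:entropy}
Suppose that $h=h(\Theta|\theta)<\infty$, that $(\F_t)$ is admissible, and that $y$ is an $\F_0$-measurable state. Let $T:X\times U^n\to[1,\infty)$ be measurable, with $C=\sup_x\int T(x,\bv)\,d\theta^n(\bv)<\infty$. Then
\[
\E\big[T(y,u_{[n]})/L_n\big]\le C\qquad\text{and}\qquad \E\log T(y,u_{[n]})\le nh+\log C.
\]
\end{lemma}

\noindent\textbf{Proof.\ \ } Given $\F_0$, the expectation of $T/L_n$ is the $\theta^n$-integral of $T(y,\cdot)$ over the set $\{\Lambda_n(\bu_0,\cdot)>0\}$. This proves the first bound. For the second, write $\log T=\log L_n+\log(T/L_n)$ and apply Jensen's inequality. \quad$\blacksquare$

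\medskip
The following standard fact lets us avoid moment assumptions on solutions.

\begin{lemma}\label{lem:zero}
Let $V$ and $V'$ be real random variables with the same law. If $(V'-V)^+$ is integrable, then $V'-V$ is integrable and has mean zero.
\end{lemma}

\noindent\textbf{Proof.\ \ } Let $\tau_R$ be the truncation to $[-R,R]$. The positive and negative parts of $\tau_R(V')-\tau_R(V)$ have equal means, and they increase to those of $V'-V$ as $R\to\infty$. \quad$\blacksquare$

\section{Driven systems with dependent inputs}\label{sec:tools}

\noindent{\bf Multipliers.} Under a dependent input, a $(\theta,c)$-contraction may expand distances in conditional mean. We account for this expansion with a random factor that may depend on the current input as well as on the past.

\begin{definition}
A measurable function $\ell:\LU\times U\to(0,\infty)$ is a {\bf multiplier} for $g$ and $\Theta$ if, for $\Theta$-almost every $\bu$,
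\begin{equation}\label{eq:multiplier}
\int_U\frac{d(g_v(x),g_v(y))}{\ell(\bu,v)}\,q(\bu,dv)\le d(x,y)\quad\text{for all }x,y\in X.
\end{equation}
We write $\ell_t=\ell(\bu_t,u_t)$.
\end{definition}

\begin{proposition}\label{prop:multiplier}
Let $\Theta$ be ergodic, and let $\ell$ be a multiplier such that $\log\ell_0$ is integrable with mean $\lambda<0$. Suppose that $\E\log(1+d(g(u_0,x_*),x_*))<\infty$ for some $x_*\in X$. Then there is a measurable $\Phi:\LU\to X$ such that $x_t=\Phi(\bu_t)$ is the unique causal solution for $\Theta$. Moreover, for each $x\in X$, each admissible filtration, and each $\F_0$-measurable state $y$, almost surely
\begin{equation}\label{eq:rates}
\limsup_{n\to\infty}\tfrac1n\log d\big(\phi(0,-n,x),\Phi(\bu_0)\big)\le\lambda,\qquad
\limsup_{n\to\infty}\tfrac1n\log d\big(\phi(n,0,y),\Phi(\bu_n)\big)\le\lambda .
\end{equation}
\end{proposition}

\noindent\textbf{Proof.\ \ } Let $(\F_t)$ be admissible, and let $y$ and $y'$ be $\F_m$-measurable states. Conditioning on $\F_{n-1},\ldots,\F_m$ in turn and using \eqref{eq:multiplier}, we obtain
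\begin{equation}\label{eq:super}
\E\left[\frac{d(\phi(n,m,y),\phi(n,m,y'))}{\ell_m\cdots\ell_{n-1}}\,\Big|\,\F_m\right]\le d(y,y').
\end{equation}
We combine this with two almost sure facts. By the ergodic theorem, both $\frac1n\log(\ell_{-n}\cdots\ell_{-1})$ and $\frac1n\log(\ell_0\cdots\ell_{n-1})$ tend to $\lambda$. By Markov's inequality and the Borel--Cantelli lemma, nonnegative variables $\xi_n$ with $\E\xi_n\le1$ satisfy $\xi_n\le n^2$ for all large $n$.

{\bf Step 1: backward convergence.} We use the filtration $\sigma(\bu_t)$. Put $y_n=\phi(0,-n,x_*)$ and $\rho_t=d(g(u_t,x_*),x_*)$. Since $y_{n+1}=\phi(0,-n,g(u_{-n-1},x_*))$, inequality \eqref{eq:super} shows that
\[
\xi_n=\frac{d(y_{n+1},y_n)}{(1+\rho_{-n-1})\,\ell_{-n}\cdots\ell_{-1}}
\]
has mean at most one. The logarithmic moment gives $\frac1n\log(1+\rho_{-n-1})\to0$ almost surely. Hence $\limsup\frac1n\log d(y_{n+1},y_n)\le\lambda$. It follows that $y_n$ converges almost surely, at the same exponential rate, to a measurable function $\Phi(\bu_0)$. Applying \eqref{eq:super} to the constant states $x$ and $x_*$ now gives the first bound in \eqref{eq:rates}.

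{\bf Step 2: the limit is a solution.} This needs an argument because $g$ is only measurable. By stationarity, $g(u_0,y_n)=\phi(1,-n,x_*)\to\Phi(\bu_1)$ almost surely. By \eqref{eq:super} and the conditional Jensen inequality,
\[
\E\min\Big\{1,\frac{d(g(u_0,y_n),g(u_0,\Phi(\bu_0)))}{\ell_0}\Big\}\le\E\min\{1,d(y_n,\Phi(\bu_0))\}\longrightarrow0 .
\]
So $g(u_0,y_n)$ also converges in probability to $g(u_0,\Phi(\bu_0))$, and the two limits agree.

{\bf Step 3: attraction and uniqueness.} Apply \eqref{eq:super} with $m=0$ and $y'=\Phi(\bu_0)$, and divide by $1+d(y,y')$. The two facts above then give the second bound in \eqref{eq:rates}. Finally, let $(u_t,x_t)$ be any causal solution, and take its own filtration and $y=x_0$. The stationary sequence $d(x_n,\Phi(\bu_n))$ tends to zero almost surely, so it vanishes. \quad$\blacksquare$

\begin{remark}
Familiar one-step criteria correspond to particular multipliers. The Lipschitz constant of $g_v$, raised to a small positive level where necessary, gives the one-step form of Elton's condition \cite{Elton}. A constant multiplier gives the one-step conditional contractivity of \cite{DT,OR1}. Suppose next that $u_t=(z_{t-1},\varepsilon_t)$, where $\varepsilon_t$ is independent of $(z_{t-1},\bu_t)$, and that averaging over $\varepsilon_t$ multiplies distances by at most $\kappa(z_{t-1})>0$. Then $\ell_t=\kappa(z_{t-1})$ is a multiplier. This gives the almost sure convergence in \cite[Theorem 3]{DT} without the assumption made there that the processes $z$ and $\varepsilon$ are independent.
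\end{remark}

\noindent{\bf Matrix products that realize the entropy rate.} The next result produces linear systems that do not expand on average under $\theta$, yet grow under $\Theta$ at any rate below $h(\Theta|\theta)$. We will use it both for the converse theorem and for continuity.

\begin{proposition}\label{prop:matrix}
Let $\Theta$ be an input, $\theta\in P(U)$, and $s<h(\Theta|\theta)$ a real number. There exist $N\in\mathbb N$, a bounded Lipschitz map $A:U\to[0,\infty)^{N\times N}$, and a measurable map $J:\LU\to\{1,\ldots,N\}$ with the following properties.
\begin{description}
\item[(i)] $\int\|A(v)x\|_1\,d\theta(v)\le\|x\|_1$ for all $x\in\mathbb R^N$.
\item[(ii)] The entries $a_t=A(u_t)_{J(\bu_{t+1}),J(\bu_t)}$ are bounded away from zero, and $\E\log a_0>s$.
\end{description}
\end{proposition}

\noindent\textbf{Proof.\ \ } Let $\mu=\operatorname{law}(\bu_0,u_0)$ and $\nu=\Theta\otimes\theta$. By \eqref{eq:DV} and \eqref{eq:rate}, some bounded measurable $\psi$ satisfies
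\begin{equation}\label{eq:psi}
\int\psi\,d\mu-\log\int e^\psi\,d\nu>s.
\end{equation}
Take a refining sequence of finite partitions of $U$ that generates its Borel sets. Condition $\psi$, under $(\mu+\nu)/2$, on the cells of the $m$-th partition that contain the last $m+1$ coordinates. By martingale convergence and bounded convergence, \eqref{eq:psi} persists for large $m$. We may therefore assume that $\psi=\psi(J(\bu),\pi(v))$, where $\pi:U\to\Sigma$ is a Borel map into a finite set, $m\ge1$, and
\[
J(\bu)=(\pi(u_{-m}),\ldots,\pi(u_{-1}))\in\Sigma^m.
\]
For $p\in\Sigma^m$ and $i\in\Sigma$, set
\[
b(p,i)=\frac{e^{\psi(p,i)}}{\sum_{j\in\Sigma}e^{\psi(p,j)}\,\theta(\pi=j)}>0 .
\]
Then $\sum_ib(p,i)\,\theta(\pi=i)=1$. The denominator at $p=J(\bu_0)$ has mean $\int e^\psi d\nu$, so Jensen's inequality and \eqref{eq:psi} give $\E\log b(J(\bu_0),\pi(u_0))>s$.

We now smooth the cells. Let $0<\eta<1$. Bounded Lipschitz functions are dense in $L^1(\theta+\operatorname{law}(u_0))$. Approximating $\max\{\eta,\one_{\{\pi=i\}}\}$ in this space and truncating, we find Lipschitz functions $\chi_i:U\to[\eta,1]$ with
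\[
\int\chi_i\,d\theta\le\theta(\pi=i)+2\eta,\qquad \E\log\chi_{\pi(u_0)}(u_0)\ge-\eta .
\]
Let $\beta=\max_p\sum_ib(p,i)$ and $N=|\Sigma|^m$, and index the canonical basis of $\mathbb R^N$ by $\Sigma^m$. Define
\[
A(v)\,e_{(p_1,\ldots,p_m)}=\frac1{1+2\eta\beta}\sum_{i\in\Sigma}b(p,i)\,\chi_i(v)\,e_{(p_2,\ldots,p_m,i)} .
\]
Then $\int\|A(v)e_p\|_1\,d\theta(v)\le1$ for every $p$, which implies {\bf (i)}. Moreover,
\[
a_0=(1+2\eta\beta)^{-1}\,b(J(\bu_0),\pi(u_0))\,\chi_{\pi(u_0)}(u_0),
\]
so {\bf (ii)} holds when $\eta$ is small. \quad$\blacksquare$

\section{Stochastic contractions and the information threshold}\label{sec:main}

We first locate the threshold and then examine the inputs that lie exactly on it. After that we study the dependence of the solution on the input law and return to the Foias operators.

\subsection{Existence and uniqueness of causal solutions}

\begin{theorem}[{\bf The information threshold}]\label{thm:threshold}
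Let $\Theta$ be an ergodic input, $\theta\in P(U)$, $0<c<1$, and $h=h(\Theta|\theta)$.
\begin{description}
\item[(i)] If $h<\log(1/c)$, every $g\in\C(\theta,c)$ has a unique causal solution $\Pi_\Theta$ for $\Theta$. It has the form $x_t=\Phi(\bu_t)$, and \eqref{eq:rates} holds with $\lambda=h-\log(1/c)$.
\item[(ii)] If $\log(1/c)<h\le\infty$, then for some $N$ the class $\C(\theta,c)$ contains a Lipschitz system on $[0,1]^N$ with at least two causal solutions for $\Theta$. It also contains a continuous system on $[0,\infty)^N$, affine in the state, with no stationary solution for $\Theta$, causal or not. Both state spaces carry the $\ell^1$ metric.
\end{description}
\end{theorem}

\noindent\textbf{Proof.\ \ (i)} Let $\ell=cf$ on $\{f>0\}$, and $\ell=1$ elsewhere. By \eqref{eq:contraction},
\[
\int\frac{d(g_v(x),g_v(y))}{\ell(\bu,v)}\,q(\bu,dv)=\frac1c\int_{\{f(\bu,\cdot)>0\}}d(g_v(x),g_v(y))\,d\theta(v)\le d(x,y).
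\]
So $\ell$ is a multiplier, and $\E\log\ell_0=h-\gamma<0$. Lemma \ref{lem:entropy} with $n=1$ gives
\[
\E\log(1+d(g(u_0,x_*),x_*))\le h+\log(1+M)<\infty.
\]
Proposition \ref{prop:multiplier} now applies.

\medskip
\noindent{\bf (ii)} Take $A$, $J$, and $a_t$ from Proposition \ref{prop:matrix} with $s=\gamma$. Put $\alpha_0=1$ and $\alpha_n=c^na_{-1}\cdots a_{-n}$. Since $\E\log(ca_0)>0$, almost surely $\alpha_n\to\infty$, and hence $\inf_n\alpha_n>0$. With $\mathbf e=(1,\ldots,1)$ and the minimum taken coordinatewise, define
\[
g^{(1)}(v,x)=\min\{\mathbf e,\,cA(v)x\}\ \text{ on }[0,1]^N,\qquad
g^{(2)}(v,x)=cA(v)x+\mathbf e\ \text{ on }[0,\infty)^N .
\]
Both belong to $\C(\theta,c)$ by Proposition \ref{prop:matrix}{\bf (i)}, and $g^{(1)}$ is jointly Lipschitz.

The system $g^{(1)}$ has the solution $x_t=0$. It is also order preserving, so $\phi(0,-n,\mathbf e)$ decreases to a limit $\Phi(\bu_0)$. By continuity, $x_t=\Phi(\bu_t)$ is a causal solution. Along any trajectory of $g^{(1)}$, the coordinate $z_t=(x_t)_{J(\bu_t)}$ satisfies $z_{t+1}\ge\min\{1,ca_tz_t\}$. Starting from $z_{-n}=1$, this yields $z_0\ge\min_{0\le j\le n}\alpha_j$. Therefore $\Phi(\bu_0)_{J(\bu_0)}\ge\inf_j\alpha_j>0$, and the two solutions are different.

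A bi-infinite trajectory of $g^{(2)}$ would satisfy $z_t\ge1$ and $z_{t+1}\ge ca_tz_t$ for all $t$. This forces $z_0\ge\alpha_n$ for every $n$, which is almost surely impossible. \quad$\blacksquare$

\begin{remark}
If an initial state $y$ is independent of the input, the filtration $\sigma(y,\bu_t)$ is admissible. Below the threshold, the law of $\phi(n,0,y)$ therefore converges weakly to that of $\Phi(\bu_0)$, whatever the law of $y$.
\end{remark}

\begin{example}[{\bf A threshold neuron with correlated inputs}]
Let $(\xi_t)$ be a centered stationary Gaussian process with unit variance and a spectral density. Long memory is allowed. Suppose that its one-step prediction error has variance $\sigma^2\in(0,1)$. Given the past, $\xi_0$ has law $N(\hat\xi,\sigma^2)$, where $\hat\xi\sim N(0,1-\sigma^2)$. The entropy rate with respect to the marginal is
\[
h=\E\big[\log(1/\sigma)+\tfrac12(\sigma^2+\hat\xi^2-1)\big]=\log(1/\sigma).
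\]
The threshold is thus $c=\sigma$. For an AR(1) process with correlation $r$ it reads $c^2+r^2=1$.

Let $u_t$ be the image of $\xi_t$ under the standard normal distribution function. This does not change $h$, and it makes the marginal $\theta$ uniform on $[0,1]$. Consider
\[
g(v,x)=\alpha x+\beta\,\one_{\{v>x\}},\qquad x\in[0,1],\quad\alpha,\beta>0,\quad\alpha+\beta<\sigma .
\]
This is a $(\theta,\alpha+\beta)$-contraction, so it has a unique causal solution. The maps $g_v$ are discontinuous, so the results of \cite{Elton,FMP} do not apply. The conditional density of $u_0$ has maximum $\sigma^{-1}\exp\big(\hat\xi^2/(2-2\sigma^2)\big)$, which is an unbounded function of the past. Since
\[
\int|g_v(x)-g_v(y)|\,q(\bu,dv)\ge\beta\,q(\bu,(x,y])-\alpha(y-x)\quad\text{for }x<y,
\]
the one-step conditional bounds assumed in \cite[Theorem 2]{DT} and \cite[Theorem 3.9]{OR1} fail for every finite constant.
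\end{example}

\subsection{Uniqueness at the threshold}

When $h=\log(1/c)$, the entropy rate alone does not decide uniqueness. Denote by $\Theta^+$ the law of the future $\bu_0^+$.

\begin{definition}
An input with $h=h(\Theta|\theta)<\infty$ is {\bf $\theta$-resonant} if the following two conditions hold.
\begin{description}
\item[(R1)] There is a measurable $\omega:\LU\to(0,\infty)$ such that $\omega(\bu_1)=e^{-h}f_0\,\omega(\bu_0)$ almost surely.
\item[(R2)] The law of $(\bu_0,\bu_0^+)$ is absolutely continuous with respect to $\Theta\otimes\Theta^+$.
\end{description}
\end{definition}

\begin{theorem}[{\bf Characterization of uniqueness}]\label{thm:critical}
Let $\Theta$ be an ergodic input, $\theta\in P(U)$, and $0<c<1$. The following are equivalent.
\begin{description}
\item[(i)] Every $g\in\C(\theta,c)$ has at most one causal solution for $\Theta$.
\item[(ii)] Either $h(\Theta|\theta)<\log(1/c)$, or $h(\Theta|\theta)=\log(1/c)$ and $\Theta$ is not $\theta$-resonant.
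\end{description}
\end{theorem}

\noindent\textbf{Proof.\ \ } By Theorem \ref{thm:threshold} we may assume that $h=\gamma$. In Steps 1 to 3 we suppose that some $g\in\C(\theta,c)$ has two different causal solutions, and we prove resonance. Step 4 gives the converse.

{\bf Step 1: the distance follows the likelihood ratio.} Realize the two solutions as $(x_t)$ and $(y_t)$ over the same input, conditionally independently given that input. The joint process is stationary. Property \eqref{eq:causal} passes to products of conditional laws, so the joint filtration $(\F_t)$ is admissible.

Let $D_t=d(x_t,y_t)$. The events $\{D_t>0\}$ decrease with $t$ and have the same positive probability. Up to null sets, they coincide with one shift-invariant event that belongs to every $\F_t$. Conditioning on this event preserves stationarity and admissibility. It also preserves the input law, because $\Theta$ is ergodic. We may thus assume that $D_t>0$ almost surely.

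Put $\xi=D_1/(cf_0D_0)$. Since $cf$ is a multiplier, $\E\xi\le1$. The variable $\log D_1-\log D_0=\log\xi+\log(cf_0)$ has an integrable positive part, so it has mean zero by Lemma \ref{lem:zero}. As $\E\log(cf_0)=h-\gamma=0$, we get $\E\log\xi=0$. The nonnegative variable $\xi-1-\log\xi$ then has mean at most zero, and hence $\xi=1$. By stationarity,
\begin{equation}\label{eq:exact}
D_n=c^nL_nD_0\quad\text{almost surely, for all }n\ge1 .
\end{equation}

{\bf Step 2: condition (R1).} By \eqref{eq:causal}, the conditional law of $D_0$ given the whole input depends only on $\bu_0$. Let $\omega(\bu_0)\in(0,\infty)$ be its smallest median. By stationarity, the smallest conditional median of $D_1$ is $\omega(\bu_1)$. Since $D_1=cf_0D_0$ and $f_0$ is a function of the input, $\omega(\bu_1)=cf_0\,\omega(\bu_0)$. This is (R1), because $c=e^{-h}$.

{\bf Step 3: condition (R2).} By \eqref{eq:exact}, almost every value $(\bu,x,y)$ of $(\bu_0,x_0,y_0)$ satisfies, for all $n$,
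\begin{equation}\label{eq:words}
d(g_\bv(x),g_\bv(y))=c^n\,d(x,y)\,\Lambda_n(\bu,\bv)
\end{equation}
for $\theta^n$-almost every $\bv$ with $\Lambda_n(\bu,\bv)>0$. The right-hand side integrates to $c^nd(x,y)$, which is the most that \eqref{eq:iterated} allows for the left-hand side. So the left-hand side vanishes almost everywhere on $\{\Lambda_n(\bu,\cdot)=0\}$, and \eqref{eq:words} holds for $\theta^n$-almost every $\bv\in U^n$.

Let $\mathcal Z$ be a set of full measure of such triples, on which also $x\ne y$ and $Q(\bu,\cdot)$ has the marginal densities $\Lambda_n(\bu,\cdot)$. Take $(\bu,x,y)$ and $(\bu',x',y')$ in $\mathcal Z$. The triangle inequality gives
\[
\big|d(g_\bv(x),g_\bv(y))-d(g_\bv(x'),g_\bv(y'))\big|\le d(g_\bv(x),g_\bv(x'))+d(g_\bv(y),g_\bv(y')).
\]
Integrate this, use \eqref{eq:words} on the left and \eqref{eq:iterated} on the right, and cancel $c^n$. We find that
\begin{equation}\label{eq:TV}
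\big|d(x,y)\,Q(\bu,O)-d(x',y')\,Q(\bu',O)\big|\le d(x,x')+d(y,y')
\end{equation}
for all Borel sets $O$ that depend on finitely many coordinates. By the monotone class theorem, it holds for all Borel sets.

Since $X\times X$ is separable, there are triples $(\bu^j,x^j,y^j)\in\mathcal Z$, $j\ge1$, whose pairs of states are dense among those occurring in $\mathcal Z$. Put $\nu=\sum_j2^{-j}Q(\bu^j,\cdot)$. By \eqref{eq:TV}, $\nu(O)=0$ implies $Q(\bu,O)=0$ for every triple in $\mathcal Z$. The law of $(\bu_0,\bu_0^+)$ is therefore absolutely continuous with respect to $\Theta\otimes\nu$. A law that has a density with respect to a product measure also has one with respect to the product of its own marginals. This proves (R2).

{\bf Step 4: a system with two solutions.} Suppose now that $\Theta$ is resonant. Let $r(\bu,\bz)$ be the density in (R2), chosen so that each $r(\bu,\cdot)$ is a probability density. Apply (R2) at time $1$ and note that $\operatorname{law}(u_0)\ll\theta$. This shows that $(u_0,\bu_1^+)$ has a density $\kappa(v,\bz)$ with respect to $\theta\otimes\Theta^+$. We can compute the density of $(\bu_0,u_0,\bu_1^+)$ with respect to $\Theta\otimes\theta\otimes\Theta^+$ by splitting the sequence at time $0$ or at time $1$. The two results agree, that is,
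\begin{equation}\label{eq:twoways}
r(\bu,v\bz)\,\kappa(v,\bz)=f(\bu,v)\,r(\bu v,\bz)\quad\text{almost everywhere.}
\end{equation}

Take as state space the separable Banach space $X=L^1(\Theta^+)$. The formula $(\mathcal T\psi)(v)(\bz)=\kappa(v,\bz)\psi(v\bz)$ defines a linear isometry $\mathcal T:X\to L^1(\theta;X)$. We need a jointly measurable version of it. Choose a dense sequence $(\psi_j)$ in $X$ with $\psi_1=0$, and Borel representatives of the $\mathcal T\psi_j$, the first of them identically zero. Let $j_n(\psi)$ be the first index with $\|\psi-\psi_j\|<2^{-n}$. Define
\[
g(v,\psi)=c\lim_{n\to\infty}(\mathcal T\psi_{j_n(\psi)})(v)
\]
if the limit exists, and $g(v,\psi)=0$ otherwise. Then $g$ is Borel and $g(v,0)=0$. The approximation errors are summable in $L^1(\theta;X)$, so for each $\psi$ we have $g(\cdot,\psi)=c\,\mathcal T\psi$ almost everywhere. Thus \eqref{eq:contraction} holds with equality, and $g\in\C(\theta,c)$.

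One causal solution is $x_t=0$. For a second, set $\Phi(\bu)=\omega(\bu)\,r(\bu,\cdot)$, which has norm $\omega(\bu)>0$. By \eqref{eq:twoways} and Fubini's theorem,
\[
g(v,\Phi(\bu))=c\,\omega(\bu)f(\bu,v)\,r(\bu v,\cdot)\quad\text{for $\Theta\otimes\theta$-almost every }(\bu,v).
\]
The law of $(\bu_0,u_0)$ is absolutely continuous with respect to $\Theta\otimes\theta$. Hence (R1) gives $g(u_0,\Phi(\bu_0))=\Phi(\bu_1)$ almost surely. \quad$\blacksquare$

\begin{example}[{\bf Binary inputs}]
Let $U=\{0,1\}$, let $\theta$ be uniform, and let $c=1/2$. Then $h(\Theta|\theta)$ equals $\log2$ minus the Shannon entropy rate of $\Theta$. Every ergodic input of positive entropy is therefore below the threshold. Inputs of zero entropy lie on it and have $f_0=2$, so (R1) holds with $\omega=1$. Their past determines their future, so (R2) holds exactly when $\Theta^+$ is purely atomic. For an ergodic input this means that it is periodic. Consequently, uniqueness holds throughout $\C(\theta,1/2)$ for all ergodic binary inputs except the periodic ones.
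\end{example}

\subsection{Continuity of the solution in the input law}

The perturbed inputs in the next theorem need not be ergodic or lie below the threshold, and $g$ need not be a contraction for the measures $\theta_k$.

\begin{theorem}[{\bf Dependence on the input}]\label{thm:continuity}
Let $g\in\C(\theta,c)$, and let $\Theta$ be an ergodic input with $h=h(\Theta|\theta)<\log(1/c)$. Let $\Theta_k$ be inputs that converge weakly to $\Theta$, let $\Pi_k$ be any causal solution for $\Theta_k$, and let $\theta_k\in P(U)$. Assume one of the following:
\begin{description}
\item[(a)] $\theta_k=\theta$ for all $k$.
\item[(b)] $X$ is compact, $g$ is continuous, and $\theta_k\to\theta$ weakly.
\end{description}
Then, with $\bar h=\limsup_kh(\Theta_k|\theta_k)$,
\begin{equation}\label{eq:jump}
\limsup_{k\to\infty}W(\Pi_k,\Pi_\Theta)\le\frac{\bar h-h}{\log(1/c)-h}.
\end{equation}
In particular, $\Pi_k\to\Pi_\Theta$ whenever $h(\Theta_k|\theta_k)\to h$.
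\end{theorem}

The proof compares two entropy costs over a window of length $n$. Resembling $\Theta$ costs about $nh$, whereas remembering the initial state costs about $n\gamma$. The following lemma makes this precise.

Fix $0<\epsilon<1$, integers $n\ge m\ge1$, numbers $K\ge1$ and $0\le s<\gamma$, and a bounded continuous function $B:U^n\to[0,\infty)$. Let $G=\{B>e^{ns}\}$. For $x\in X$ and $\bv\in U^n$, define
\begin{gather*}
\Delta(x,\bv)=\max_{n-m<j\le n}d\big(g_{\bv|j}(x),g_{\bv|j}(x_*)\big),\qquad Z(\bv)=d(g_\bv(x_*),x_*),\\
\zeta(\bv)=\log\frac{2+\min\{Z(\bv),K\}}{\epsilon},\qquad
T(x,\bv)=1+B(\bv)+\frac{\Delta(x,\bv)+Z(\bv)\one_{\{Z(\bv)>K\}}}{c^n\,(1+d(x,x_*))}.
\end{gather*}
For $\theta'\in P(U)$, put $C(\theta')=\sup_x\int T(x,\bv)\,d(\theta')^n(\bv)$. Inside probabilities and expectations, these functions are evaluated at $(x_0,u_{[n]})$.

\begin{lemma}\label{lem:window}
Let $(u_t,x_t)$ be a causal solution for an input $\Theta'$. If $h'=h(\Theta'|\theta')$ and $C(\theta')$ are finite, then
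\[
(\gamma-s)\,\PP(\Delta>\epsilon)\le h'-s\,\PP(u_{[n]}\in G)+\frac{\log C(\theta')+\E\zeta}{n}.
\]
\end{lemma}

\noindent\textbf{Proof of the Lemma.\ \ } Let $V_t=\log(1+d(x_t,x_*))$. We claim that
\begin{equation}\label{eq:pointwise}
\log T\ge n(\gamma-s)\one_{\{\Delta>\epsilon\}}+ns\,\one_G+V_n-V_0-\zeta .
\end{equation}
Write $\Gamma=\Delta+Z\one_{\{Z>K\}}$, so that $d(x_n,x_*)\le\Delta+Z\le\Gamma+\min\{Z,K\}$.

If $\Gamma>\epsilon$, then $1+d(x_n,x_*)\le\Gamma e^\zeta$. Hence $\log T\ge n\gamma+\log\Gamma-V_0\ge n\gamma+V_n-V_0-\zeta$, which implies \eqref{eq:pointwise}. If $\Gamma\le\epsilon$, then $\Delta\le\epsilon$ and $V_n\le\zeta$. In this case \eqref{eq:pointwise} follows from $V_0\ge0$ and $\log T\ge ns\,\one_G$.

By Lemma \ref{lem:entropy}, $\E\log T\le nh'+\log C(\theta')$. By \eqref{eq:pointwise}, $V_n-V_0$ is bounded above by the integrable variable $\log T+\zeta$, so it has mean zero by Lemma \ref{lem:zero}. Taking expectations in \eqref{eq:pointwise} gives the result. \quad$\blacktriangledown$

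\medskip
\noindent\textbf{Proof of the Theorem.\ \ } We may assume that $\bar h<\infty$ and, after dropping finitely many terms, that $h(\Theta_k|\theta_k)\le\bar h+1$ for all $k$. The symbols $\PP_k,\E_k$ refer to $\Pi_k$, and $\PP,\E$ refer to $\Pi_\Theta$. Fix $0<\epsilon<1$ and $m$ with $w_{m+1}\le\epsilon$. We add a subscript $n$ to the objects in the lemma.

{\bf Step 1: choice of the parameters.} If $h>0$, fix $s\in(0,h)$, take $A$ from Proposition \ref{prop:matrix}, and set
\[
B_n(\bv)=N^{-1}\|A(v_{n-1})\cdots A(v_0)\,\mathbf e\|_1,\qquad\mathbf e=(1,\ldots,1).
\]
Then $B_n(u_{[n]})\ge N^{-1}a_0\cdots a_{n-1}$, so the ergodic theorem gives $\PP(u_{[n]}\in G_n)\to1$. If $h=0$, take $s=0$ and $B_n=1$. In both cases,
\begin{equation}\label{eq:typical}
\int B_n\,d\theta^n\le1\qquad\text{and}\qquad s\,\PP(u_{[n]}\in G_n)\to s .
\end{equation}
By \eqref{eq:iterated}, $Z_n$ is $\theta^n$-integrable. Choose $K_n\ge1$ with $\int_{\{Z_n>K_n\}}Z_n\,d\theta^n\le c^n$. Under {\bf (b)} we also require $K_n\ge\operatorname{diam}X$. Since $\int\Delta_n(x,\cdot)\,d\theta^n\le mc^{n-m}d(x,x_*)$, we have
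\[
C_n(\theta)\le C_*:=3+mc^{-m}\quad\text{for all }n\ge m .
\]

{\bf Step 2: the limit $k\to\infty$.} Fix $n$. Under {\bf (b)}, the function $T_n$ is bounded and continuous. If $x^k\to x$, then $\delta_{x^k}\otimes\theta_k^n\to\delta_x\otimes\theta^n$ weakly. Compactness of $X$ therefore gives $\limsup_kC_n(\theta_k)\le C_*$. Under {\bf (a)} this bound is immediate.

Next, for each $j$ and each bounded continuous $F:U^j\to\mathbb R$, weak convergence gives
\begin{equation}\label{eq:test}
\E_kF(u_{[j]})\to\E F(u_{[j]}).
\end{equation}
Under {\bf (a)}, this extends to all bounded Borel $F$. Indeed, if $\theta^j(O)\le\delta<1$, then Lemma \ref{lem:entropy} applied to $1+\delta^{-1}\one_O$ yields
\[
\PP_k(u_{[j]}\in O)\le\frac{j(\bar h+1)+\log2}{\log(1/\delta)} .
\]
The same holds for $\PP$, with $h$ in place of $\bar h+1$. By the theorems of Lusin and Tietze, $F$ agrees outside such a set $O$ with a continuous function bounded by $\sup|F|$. Letting $\delta\to0$ proves the extension.

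The function $\zeta_n$ is bounded and Borel, and it is continuous under {\bf (b)}. So $\E_k\zeta_n\to\E\zeta_n$ in both cases. The set $G_n$ is open, so $\liminf_k\PP_k(u_{[n]}\in G_n)\ge\PP(u_{[n]}\in G_n)$. Lemma \ref{lem:window} now gives
\begin{equation}\label{eq:limk}
(\gamma-s)\limsup_k\PP_k(\Delta_n>\epsilon)\le\bar h-s\,\PP(u_{[n]}\in G_n)+\frac{\log C_*+\E\zeta_n}{n}.
\end{equation}

{\bf Step 3: $\E\zeta_n=o(n)$.} Under $\PP$, the variable $Z_n$ has the law of $d(\phi(0,-n,x_*),x_*)$, which converges almost surely by Theorem \ref{thm:threshold}. Hence $\frac1n\log(2+Z_n)\to0$ in probability. Moreover,
\[
0\le\frac{\log(2+Z_n)}n\le\frac{|\log L_n|}n+\frac{2+Z_n}{nL_n}.
\]
The first term on the right converges in $L^1$ by the ergodic theorem. The second has mean at most $(2+M/(1-c))/n$, by Lemma \ref{lem:entropy} and \eqref{eq:iterated}. The variables $\frac1n\log(2+Z_n)$ are therefore uniformly integrable, and $\E\zeta_n/n\to0$.

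{\bf Step 4: comparison of the laws.} Form the sequence in $\overleftarrow{U\times X}$ whose last $m$ entries are $(u_j,\phi(j,0,x_*))$, $n-m<j\le n$, and whose other entries equal one fixed element of $U\times X$. Let $\widehat\Pi_k$ and $\widehat\Pi$ be its laws under $\PP_k$ and $\PP$. The sequence is a Borel function of $u_{[n+1]}$, and a continuous one under {\bf (b)}. By \eqref{eq:test} and its extension, $\widehat\Pi_k\to\widehat\Pi$ weakly, and hence in $W$.

By stationarity, $\Pi_k$ is the law of $(u_j,x_j)_{j\le n}$ under $\PP_k$. This provides a coupling that gives $W(\Pi_k,\widehat\Pi_k)\le\epsilon+\PP_k(\Delta_n>\epsilon)$. The same holds for $\Pi_\Theta$ and $\widehat\Pi$. Consequently,
\[
\limsup_kW(\Pi_k,\Pi_\Theta)\le2\epsilon+\PP(\Delta_n>\epsilon)+\limsup_k\PP_k(\Delta_n>\epsilon).
\]
Let $n\to\infty$. The second bound in \eqref{eq:rates}, with $y=x_*$, shows that $\PP(\Delta_n>\epsilon)\to0$. By \eqref{eq:typical}, \eqref{eq:limk}, and Step 3,
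\[
\limsup_kW(\Pi_k,\Pi_\Theta)\le2\epsilon+\frac{\bar h-s}{\gamma-s}.
\]
It remains to let $\epsilon\to0$ and, when $h>0$, to let $s\uparrow h$. \quad$\blacksquare$

\begin{example}[{\bf The bound \eqref{eq:jump} is attained}]\label{ex:jump}
Fix any $0<h<\gamma$ and $0<\delta<1$, and put $a=ce^h<1$. Let $U=\{0,1,2,\ldots\}$ and $X=[0,\infty)$, and define
\[
g(0,x)=ax,\quad\theta(\{0\})=e^{-h},\qquad g(j,x)=a^{-j},\quad\theta(\{j\})=b\,a^jj^{-2}\quad(j\ge1),
\]
where $b$ normalizes $\theta$. Then $g\in\C(\theta,c)$. The constant zero input $\Theta$ has entropy rate $h$, and its solution is $x_t=0$.

Let $\Theta_k$ be the periodic input, with uniformly distributed phase, that repeats one symbol $k$ followed by $p_k-1$ zeros, where $p_k=\lceil k/\delta\rceil$. These inputs are ergodic and converge weakly to $\Theta$. Since $\log(1/a)=\gamma-h$,
\[
h(\Theta_k|\theta)=\frac{(p_k-1)h+k(\gamma-h)+\log(k^2/b)}{p_k}\longrightarrow\bar h=h+\delta(\gamma-h)<\gamma .
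\]
So $\Theta_k$ is below the threshold for large $k$. After each symbol $k$, the state runs through $a^{-k},a^{-k+1},\ldots$, so it is at least $1$ at $k+1$ of the $p_k$ instants of a period. Hence
\[
W(\Pi_{\Theta_k},\Pi_\Theta)\ge\frac{k+1}{p_k}\longrightarrow\delta=\frac{\bar h-h}{\gamma-h}.
\]
Equality thus occurs in \eqref{eq:jump}, under hypothesis {\bf (a)}, for all $0<h<\bar h<\gamma$. In particular, weak convergence of the inputs alone does not imply convergence of the solutions.
\end{example}

\subsection{Consequences for the Foias operators}

\begin{corollary}[{\bf Fixed points of $P_g$ and $P_{\mathbf G}$}]\label{cor:foias}
Let $g\in\C(\theta,c)$, and let $\Theta\in P(\LU)$ be stationary, not necessarily ergodic, with marginal $\theta$.
\begin{description}
\item[(i)] $P_g(\theta,\cdot)$ has a unique fixed point $\mu_\theta\in P(X)$, and $P_{\mathbf G}(\Theta,\cdot)$ has a unique fixed point $M_\Theta\in P(\LX)$. The law $M_\Theta$ is stationary.
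\item[(ii)] Suppose that $X$ is compact and $g$ is continuous. Let $\theta_k\to\theta$ in $P(U)$ and $\Theta_k\to\Theta$ in $P(\LU)$ weakly. Then any fixed points of $P_g(\theta_k,\cdot)$ converge to $\mu_\theta$, and any fixed points of $P_{\mathbf G}(\Theta_k,\cdot)$ converge to $M_\Theta$, in the Wasserstein distance.
\end{description}
\end{corollary}

\noindent\textbf{Proof.\ \ } Consider the input made of independent samples of $\theta$. It is ergodic and has $h=0$. In a causal solution for it, $u_0$ is independent of $x_0$, so the law of $x_0$ is fixed by $P_g(\theta,\cdot)$. Conversely, a fixed point defines a stationary Markov chain, and hence a causal solution. The claims about $P_g$ now follow from Theorem \ref{thm:threshold}{\bf (i)} and from Theorem \ref{thm:continuity}{\bf (b)}. The latter is applied to independent samples of $\theta_k$, for which $\bar h=0$.

Let $\Theta^{(m)}$ be the marginal of $\Theta$ on the last $m$ coordinates. The coordinatewise system $g^{\times m}:U^m\times X^m\to X^m$, with the sum metric, belongs to $\C(\Theta^{(m)},c)$. Its Foias operator thus has a unique fixed point $\mu^{(m)}$. By uniqueness and the stationarity of $\Theta$, deleting either the first or the last coordinate sends $\mu^{(m+1)}$ to $\mu^{(m)}$. These laws therefore define a stationary $M_\Theta$. A law on $\LX$ is fixed by $P_{\mathbf G}(\Theta,\cdot)$ exactly when, for each $m$, its marginal on the last $m$ coordinates is fixed by $P_{g^{\times m}}(\Theta^{(m)},\cdot)$. This proves {\bf (i)}. For {\bf (ii)}, apply the statement already proved for $P_g$ to each $g^{\times m}$. \quad$\blacksquare$

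\medskip
The hypotheses of \cite[Theorems 4.15 and 4.16]{MO} make $X$ compact, every $g_v$ a contraction, and $g$ continuous in $v$. Then $g$ is jointly continuous, and Corollary \ref{cor:foias} applies at every $\theta$. It therefore contains Theorems 4.15 and 4.16{\bf (i)} of that paper. The corollary uses only the case $h=0$, in which existence and uniqueness are classical \cite{WS,Stenflo}.

\begin{remark}\label{rem:foias}
Part {\bf (ii)} of \cite[Theorem 4.16]{MO}, as stated in the version of September 2022, identifies $M_\Theta$ with the law of the state process whenever each input sequence has a unique solution. This identification does not hold in general. Take $g(v,x)=(v+x)/2$ on $\{0,1\}\times[0,1]$, and let $\Theta$ be the alternating input with random phase. The states take only the values $1/3$ and $2/3$. In contrast, the one-dimensional marginal of $M_\Theta$ is $\mu_\theta$, which is Lebesgue measure. This is why our theorems are stated for $\Pi_\Theta$.
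\end{remark}

\section{Conclusions}\label{sec:conclusions}

Stochastic contractivity for one measure, together with a first moment, gives a unique causal solution for every ergodic input whose relative entropy rate is below $\log(1/c)$. For every ergodic input above that level, both existence and uniqueness fail within the class. At the level itself, resonance is the only obstruction to uniqueness. The gap between the entropy rate and the threshold also bounds the rate of attraction from below, and it determines the largest jump that a given excess of entropy can cause in the solution.

Three questions are not settled here. We have not characterized existence at the threshold. The system built for resonant inputs is in general infinite-dimensional, and we have not determined which resonant inputs admit a finite-dimensional one. Finally, the threshold is optimal for the class $\C(\theta,c)$, but a particular architecture, such as an echo state network, may tolerate more dependence.

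\end{document}
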